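# Instance-Optimal Best Arm Identification in Sample-path Correlated Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-confidence identification of the arm with the largest expected reward minus cost, when costs are known, rewards are binary, and a costlier arm never earns less than a cheaper one. For sequential sampling within a round, Prakash, Karamchandani and Moharir gave a bound that can be of order $\Delta_{\min}^{-2}\log K\log(K/\delta)$. We give a policy that uses $O(T^\star\log(1/\delta)+H\log\log(16H))$ samples in expectation. Here $T^\star$ is the characteristic time of the instance under full information, and $H\le\Delta_{\min}^{-2}$. Every policy needs $\Omega(T^\star\log(1/\delta)+H)$ rounds on every instance, even if it sees all rewards, and the iterated logarithm cannot be removed. Thus, at high confidence, paying for each observed reward costs only a universal constant factor over full information. Policies that choose their samples at the start of each round, or take a bounded number per round, cannot achieve this.**

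## I. Introduction

In fixed-confidence best arm identification, an agent samples from $K$ arms until it can name the best one with error probability at most $\delta$. For independent arms, the optimal number of samples as $\delta\to0$ is a characteristic time multiplied by $\log(1/\delta)$ [2], [3]. Dependence between arms can reduce this number, whether it is known in advance [4] or learned [5].

Our starting point is the sample-path correlated model of Prakash, Karamchandani and Moharir [1]. It describes, for example, versions of a service ordered by cost, where a customer satisfied by one version is satisfied by every costlier one. Their main result [1, Theorem 3] combines successive elimination with a binary search in each round. Writing $\Delta_{(i)}$ for the gap of the $i$-th best arm, the stated sample bound is

$$8\log(K/\delta)\Big(\Delta_{(2)}^{-2}+\sum_{i=1}^{\lceil\log_2(K+1)\rceil-1}\Delta_{(2^i)}^{-2}\Big).\tag{1}$$

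We remove the dependence on $K$ from (1), and replace the inverse squared gaps by the optimal coefficient of $\log(1/\delta)$, up to a universal constant.

The closest later results concern two other models. Saad, Blanchard and Verzelen [5] allow general dependence and sample a subset of arms chosen at the start of each round. Their bound adapts to the variances of reward differences, but is a sum over arms. Dai, Lin and Slivkins [6] study pricing with one interval query per customer and match full feedback up to polylogarithmic factors. They use a complexity measure analogous to our $H$, and the fact that little probability lies between nearby, nearly optimal points. Section IV shows that both observation protocols must lose an unbounded factor on the present problem.

Several of our tools are borrowed. Using fewer observations at finer resolutions is the principle of multilevel Monte Carlo [7], and dyadic versions for distribution functions appear in [6], [8]. Separating the search for a candidate from its verification follows Karnin [9]. The lower bounds use standard changes of measure [2]. Theorem 2(i) adapts Farrell's bound [10], using disjoint stopping windows as in [11].

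### A. Contributions

1) *Full information feedback:* We prove a lower bound of $\Omega(T^\star\log(1/\delta)+H)$ rounds on every instance. We also show that a term $H\log\log H$ is unavoidable in general (Theorems 1 and 2).

2) *Sequential multi-arm feedback:* Our main result is a policy that uses $O(T^\star\log(1/\delta)+H\log\log(16H))$ samples in expectation (Theorem 3). With probability at least $1-\delta$, it also uses only $O(\Delta_{\min}^{-2}(\log(1/\delta)+\log\log(16/\Delta_{\min}^{2})))$ samples. It needs only the costs and $\delta$ as input.

## II. Problem setup

The arms have known costs $c_1<\dots<c_K$. In round $t$, a hidden variable $X^t\in\{1,\dots,K+1\}$ is drawn independently from an unknown law $P$, and arm $i$ has reward $R_i^t=\mathbf 1\{X^t\le i\}$. Let $r_i=\mathbb E[R_i^t]$ and $\mu_i=r_i-c_i$. An *instance* is a law for which $i^\star=\arg\max_i\mu_i$ is unique. Put $\Delta_i=\mu_{i^\star}-\mu_i$ and $\Delta_{\min}=\min_{i\ne i^\star}\Delta_i$.

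An arm with $c_i\ge c_1+1$ has $\mu_i\le\mu_1$ and can be discarded. We therefore assume $c_K-c_1<1$ and $K\ge2$.

A policy is *$\delta$-correct* if it returns $i^\star$ with probability at least $1-\delta$ on every instance. The observation models are those of [1].

(i) *Full information feedback:* All rewards are revealed in each round. The number of rounds is $\tau^F$.

(ii) *Sequential multi-arm feedback:* Within a round, the agent samples arms one at a time, adaptively, and decides when to end the round. The total number of samples is $\kappa^S$.

A sequential policy can be simulated with full information, so lower bounds on $\tau^F$ also hold for $\kappa^S$.

For $i\ne i^\star$, let $p_i=|r_i-r_{i^\star}|$, $q_i=|c_i-c_{i^\star}|$ and $d_i=\min(q_i,1-q_i)$. Then $\Delta_i=|p_i-q_i|$. With $\mathrm{kl}$ denoting the Bernoulli relative entropy, define

$$T^\star=\max_{i\ne i^\star}\frac1{\mathrm{kl}(p_i,q_i)},\qquad H=\max_{i\ne i^\star}\frac{d_i+\Delta_i}{\Delta_i^2}.$$

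We have $\mathrm{kl}(p,q)=\int_p^q\frac{y-p}{y(1-y)}dy$. For $y$ between $p_i$ and $q_i$, we also have $y(1-y)\le d_i+\Delta_i\le1$. Hence

$$T^\star\le2H,\qquad 1\le\Delta_{\min}^{-1}\le H\le\Delta_{\min}^{-2}.\tag{2}$$

Logarithms are natural unless indicated otherwise, and all implicit constants are universal. We use Bernstein's inequality in the following form. If $\hat p$ is the frequency over $n$ rounds of an event of probability $p$, then with probability at least $1-2e^{-y}$,

$$|\hat p-p|\le\sqrt{2p(1-p)y/n}+y/n.\tag{3}$$

## III. Results

### A. Full information feedback

We first establish the benchmark for the sequential policy.

**Theorem 1:** For $\delta\le1/4$, every $\delta$-correct policy satisfies, on every instance,

$$\mathbb E[\tau^F]\ge\max\Big\{T^\star\log\frac1{2.4\delta},\ \frac H{256}\Big\}.$$

*Proof:* Fix $i\neq i^\star$. The event $E=\{R_i\ne R_{i^\star}\}$ has probability $p_i$. Let $Q$ give $E$ probability $q_i$ and keep the conditional laws of $P$ on $E$ and $E^c$, chosen arbitrarily where undefined. Then $D(P\|Q)=\mathrm{kl}(p_i,q_i)$. Arms $i$ and $i^\star$ tie under $Q$, and $Q$ is a limit of fully supported instances $Q'$ whose best arm is not $i^\star$.

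For each such $Q'$, the change-of-measure inequality ([2, Lemma 1], [1, Eq. (4)]) states that

$$\mathbb E_P[\tau^F]\,D(P\|Q')\ge\log\frac1{2.4\delta}.$$

Letting $Q'\to Q$ and maximizing over $i$ gives the first bound.

Next, let $\bar Q$ be any mixture of $n$-fold products of instances whose best arm is not $i^\star$. Under $\bar Q$, the policy returns $i^\star$ within $n$ rounds with probability at most $\delta$. Therefore

$$P(\tau^F\le n)\le2\delta+\mathrm{TV}(P^n,\bar Q).\tag{4}$$

Choose $i$ attaining $H$. Both $p_i+q_i$ and $2-p_i-q_i$ are at least $(d_i+\Delta_i)/2$, so

$$1-\sum_x\sqrt{P(x)Q(x)}\le\frac{\Delta_i^2}2\Big(\frac1{p_i+q_i}+\frac1{2-p_i-q_i}\Big)\le\frac2H.$$

It follows that $\mathrm{TV}(P^n,Q^n)^2\le1-(\sum_x\sqrt{P(x)Q(x)})^{2n}\le4n/H$. By (4) and continuity,

$$P(\tau^F\le n)\le2\delta+2\sqrt{n/H}.\tag{5}$$

For $n=\lfloor H/64\rfloor$ this is at most $3/4$, which gives the second bound. ■

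The following family will be used twice. The instance $P_M$ has $K=M+1$ arms, with $c_K=1$, $r_K=3/4$ and

$$c_k=1-4^{-k},\qquad r_k=\tfrac34-4^{-k}-2^{-k-M}\qquad(1\le k\le M).$$

Here $i^\star=K$, $\Delta_k=2^{-k-M}\le4^{-k}$ and $H=2\cdot4^M$.

**Theorem 2:** Let $\delta\le1/8$ and consider any $\delta$-correct policy.

(i) For $K=2$ and $c_2-c_1=1/2$, there are instances with arbitrarily small gap $\Delta$ on which $\tau^F>\Delta^{-2}\log\log(1/\Delta)/48$ with probability at least $1/4$.

(ii) On $P_M$ with $M\ge16$, we have $\mathbb E[\tau^F]\ge H\log M/328=\Omega(H\log\log H)$.

*Proof:* (i) Let $P^{(k)}$ have $r_1=1/4$ and $r_2=3/4+\xi_k$, where $\xi_k=2^{-k^2}$ and $k\ge2$. Let $P^{(\infty)}$ be the limiting law. Put $n_k=\xi_k^{-2}/128$ and $n_k'=\xi_k^{-2}(\log k)/24$. The events $E_k=\{n_k<\tau^F\le n_k'\}$ are disjoint, and (5) gives $P^{(k)}(\tau^F\le n_k)\le1/2$.

Suppose that $P^{(k)}(\tau^F>n'_k)<1/4$ for all large $k$. Then $P^{(k)}(E_k)\ge1/4$. Bounding relative entropy by $\chi^2$ gives $D(P^{(k)}\|P^{(\infty)})\le6\xi_k^2$. By data processing,

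$$\tfrac14\log\frac1{P^{(\infty)}(E_k)}-\log2\le6\xi_k^2n_k'=\tfrac14\log k.$$

Thus $P^{(\infty)}(E_k)\ge1/(16k)$ for all large $k$, contradicting disjointness. The claim follows because $\log\log(1/\xi_k)\le2\log k$.

(ii) Under $P=P_M$, we have $P(k)\ge4^{-k}$ and $P(k+1)\ge\frac34 4^{-k}+\frac12\Delta_k$ for $k\le M$. Obtain $Q_k$ by moving mass $\frac98\Delta_k$ from $k+1$ to $k$. This changes only $r_k$ and makes arm $k$ best. Both affected outcomes have mass at least $4^{-k}/8$ under both laws, so

$$\max\{\chi^2(P\|Q_k),\chi^2(Q_k\|P)\}\le\tfrac{81}4\,4^{-M}\le41/H.\tag{6}$$

For $k\ne l$, the product $(Q_k-P)(Q_l-P)$ is nowhere positive. Hence $\sum_xQ_k(x)Q_l(x)/P(x)\le1$. The mixture $\bar Q=M^{-1}\sum_kQ_k^n$ therefore satisfies $\chi^2(\bar Q\|P^n)\le e^{41n/H}/M$.

For $n=\lfloor H\log M/82\rfloor$, this gives $\mathrm{TV}(P^n,\bar Q)\le\frac12M^{-1/4}\le\frac14$. By (4), $\mathbb E[\tau^F]\ge(n+1)/4$. ■

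Part (i) shows that (1) needs a small correction. Its proof in [1] takes a union bound over all rounds using a confidence level that does not depend on the round. As printed, (1) omits an iterated logarithm that no policy can avoid. Part (ii) shows that such a term can be necessary even for a policy tailored to the instance.

### B. Sequential multi-arm feedback

Our policy guesses the best arm and verifies the guess on fresh rounds. Both tasks use a constant number of samples per round on average. We develop the components first and then assemble them in Algorithm 1.

#### 1) Placing the arms on a circle

Fix a reference arm $a$. Place arm $i$ at $z_i=(c_a-c_i)\bmod1$ on the circle $[0,1)$, and write $z_\star=z_{i^\star}$. Let $\rho$ denote circular distance, so that $\rho(z_i,z_\star)=d_i$. Let $\mathrm{arm}(u)$ be the first arm at or after $u$ in the increasing direction around the circle.

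Set $Z=z_X$, where $z_{K+1}:=z_1$, and let $\nu$ be the law of $Z$. Define

$$g(u)=\nu[0,u)-u,\qquad G(u)=g(u)-g(z_\star).$$

A *query* asks whether the current round's $Z$ lies in a given arc.

**Lemma 1:**

(a) A query can be answered with at most two samples.

(b) $G(u)=\Delta_{\mathrm{arm}(u)}+y\ge0$, where $y$ is the length of the arc from $u$ to $z_{\mathrm{arm}(u)}$.

(c) An arc $[u,v)$ of length $w$ has $\nu[u,v)=w+G(v)-G(u)\le w+G(v)$.

(d) If $\mathrm{arm}(u)\ne i^\star$, then $HG(u)^2\ge\rho(u,z_\star)+1/H$.

(e) If $a=i^\star$, then $\nu\{0\}\ge1/H$. Moreover, for $0<u\le\max_iz_i$, the number $p=\nu[0,u)$ satisfies $p>u$ and

$$\frac1{T^\star}\le\mathrm{kl}(p,u)\le\min\Big\{p\log\frac pu,\ \frac{g(u)^2}{u(1-u)}\Big\}.\tag{7}$$

*Proof:* (a) The arms in an arc are cyclically consecutive. Unless the answer is trivial, this set or its complement is $\{i+1,\dots,j\}$ with $1\le i<j\le K$. The value $R_j-R_i$ then answers the query.

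(b) For $i<a$, the pair $(\nu[0,z_i),z_i)$ equals $(r_a-r_i,\,c_a-c_i)$. For $i>a$, it equals $(1-r_i+r_a,\,1-c_i+c_a)$. So $g(z_i)=\mu_a-\mu_i$ and $G(z_i)=\Delta_i$. The claim follows because $[u,z_{\mathrm{arm}(u)})$ has no mass.

(c) The identity follows from the definition of $g$. It also holds for arcs through $0$, since the circle has mass and length one. The inequality follows from (b).

(d) Let $i=\mathrm{arm}(u)$. Since $H\Delta_i\ge1$,

$$H(\Delta_i+y)^2\ge d_i+\Delta_i+y\ge\rho(u,z_\star)+1/H.$$

(e) For the smallest positive $z_i$, we have $\nu\{0\}=z_i+\Delta_i\ge1/H$. For $i=\mathrm{arm}(u)$, we have $p=\nu[0,z_i)>z_i\ge u$. The pair $(p,z_i)$ is $(p_i,q_i)$ or $(1-p_i,1-q_i)$, so $\mathrm{kl}(p,u)\ge\mathrm{kl}(p,z_i)\ge1/T^\star$. The two upper bounds follow by dropping the nonpositive term of $\mathrm{kl}$ and by the $\chi^2$ bound, respectively. ■

By (a), it suffices to count queries.

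#### 2) A multilevel estimate

Take an arc $W=[b,b+w)$ and an integer depth $h\ge0$. Its level-$\ell$ *cells* are its $2^\ell$ equal half-open subarcs. For $u\in W$, let $u^-$ be the left endpoint of the level-$h$ cell containing $u$.

Binary expansion writes $[b,u^-)$ as a disjoint union of cells $I_\ell$, at most one from each level $1,\dots,h$. Let $\hat\nu_W(u)$ be the sum of the empirical frequencies of these cells.

**Lemma 2:** Let $x\ge1$ and $n\ge x/\epsilon$, and assume $h=0$ or $2^h\le w/\epsilon$. Suppose each level-$\ell$ frequency is taken over a fixed set of at least $n/\ell^2$ rounds. There is a universal constant $A\ge1$ such that, with probability at least $1-e^{-x}$,

$$|\hat\nu_W(u)-\nu[b,u^-)|\le G(u)/4+A\sqrt{w\epsilon}\qquad\text{for all }u\in W.$$

*Proof:* The case $h=0$ is trivial. Otherwise, apply (3) to each level-$\ell$ cell with $y=x+2\ell\le3\ell x$. The total failure probability is at most $\sum_{\ell\ge1}2^{\ell+1}e^{-x-2\ell}\le e^{-x}$.

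The arc from the left endpoint of $I_\ell$ to $u$ contains $I_\ell$ and has length below $2w2^{-\ell}$. By Lemma 1(c), $\nu(I_\ell)\le2w2^{-\ell}+G(u)$. The error is therefore at most

$$\sum_{\ell=1}^h\Big(\sqrt{6\ell^3\epsilon\,(2w2^{-\ell}+G(u))}+3\ell^3\epsilon\Big)\le\sqrt{12w\epsilon}\sum_{\ell\ge1}\ell^{3/2}2^{-\ell/2}+\sqrt{6h^5\epsilon G(u)}+3h^4\epsilon.$$

The series converges, and the last two terms total at most $G(u)/4+9h^5\epsilon$. Finally, $h^5=O(2^{h/2})=O(\sqrt{w/\epsilon})$. ■

We use the first $\lceil n/\ell^2\rceil$ rounds for level $\ell$. Each further level costs one halving query in those rounds. Once $Z$ has been placed in one of a family of disjoint arcs, refining it therefore costs at most

$$\sum_{\ell\le h}\lceil n/\ell^2\rceil\le2n+h\tag{8}$$

queries over all $n$ rounds, regardless of the number of arcs.

#### 3) Guessing the best arm

Use reference arm $K$. Fix $h\ge2$ and put $\epsilon=2^{-h}$. Round each $z_i$ down to a multiple of $\epsilon$. Let $S_0$ be the resulting set, and let $u_0$ be the rounding of $z_\star$. Lemma 1(c) gives $G(u_0)<\epsilon$.

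For $2\le k\le h$, a *$(k,n)$-estimate* uses $n$ fresh rounds and the dyadic cells of $[0,1)$. Frequencies at levels up to $k$ use all $n$ rounds. Frequencies at level $k+\ell$ use the first $\lceil n/\ell^2\rceil$ rounds. For a multiple $u$ of $\epsilon$, set $\hat g(u)=\hat\nu_{[0,1)}(u)-u$. This is a function of the hidden variables, and the policy will compute only those differences of $\hat g$ that it needs.

**Lemma 3:** Let $A_1=6A+2$, $x\ge1$ and $n\ge x/\epsilon$. With probability at least $1-ke^{-x}$, every $u\in S_0$ satisfies

$$\hat g(u)-\hat g(u_0)\ge\tfrac34G(u)-A_1\sqrt{\epsilon\max\{\rho(u,u_0),2^{-k}\}}.\tag{9}$$

*Proof:* For $2\le j\le k$, let $W_j$ consist of four cyclically consecutive level-$j$ cells, with $u_0$ in the second. Thus $W_2$ is the whole circle, and $W_j$ contains all points within distance $2^{-j}$ of $u_0$.

Apply Lemma 2 to each $W_j$ with depth $h-j+2$. Its cells of length at least $2^{-k}$ are unions of level-$k$ cells of $[0,1)$ and use all $n$ rounds. Any other cell at its level $\ell$ uses at least $n/\ell^2$ rounds, because $j\le k$. So the hypotheses hold.

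Let $b$ be the left endpoint of $W_j$. The level-$k$ frequencies sum to one, so for grid points $u\in W_j$,

$$\hat g(u)-\hat g(b)=\hat\nu_{W_j}(u)-\mathrm{length}[b,u).$$

Consequently, on the event that all these applications of Lemma 2 succeed,

$$\hat g(u)-\hat g(u_0)\ge\tfrac34G(u)-\tfrac54G(u_0)-2A\sqrt{2^{2-j}\epsilon}.$$

Given $u$, choose the largest $j\in[2,k]$ with $u\in W_j$. Then $2^{-j}\le2\max\{\rho(u,u_0),2^{-k}\}$. Together with $G(u_0)<\epsilon\le2^{-k}$, this gives (9). ■

The procedure Zoom($h$) starts from $S=S_0$. For $j=0,1,\dots$ it performs the following step.

1. Put $k_j=\min\{2^{2^j},h\}$ and $n_j=2^{j+3}/\epsilon$. Using a $(k_j,n_j)$-estimate, find $\hat u\in\arg\min_{u\in S}\hat g(u)$.
2. If $k_j=h$, return $\mathrm{arm}(\hat u)$.
3. Otherwise, keep only those $u\in S$ with $\rho(u,\hat u)<2^{-k_j}$ and $\hat g(u)\le\hat g(\hat u)+A_1\sqrt\epsilon$.

In step $0$, two queries per round locate the level-$2$ cell of $Z$, and refinement follows.

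In step $j\ge1$, let $[u',u'']$ be the shortest arc containing $S$. Its length is below $2^{1-k_{j-1}}\le1/2$. Let $U$ be the union of the level-$k_j$ cells that meet it. Differences of $\hat g$ on $S$ depend only on cells inside $U$, since the level-$k_j$ frequencies sum to one.

Three queries decide whether $Z$ lies in $U$, in its first cell, and in its last cell. If $Z$ lies in another cell of $U$, then $Z\in[u',u'')$, and at most $k_j$ more queries find that cell. Including the refinement (8), the conditional expected number of queries in step $j$ is at most

$$n_j\big(6+k_j\,\nu[u',u'')\big).\tag{10}$$

**Lemma 4:** Suppose $2^h\ge2A_1^2H$. There is an event $\mathcal E$ of probability at least $0.99$ on which Zoom($h$) returns $i^\star$. Its number of samples $\kappa$ satisfies $\mathbb E[\kappa\mathbf 1_{\mathcal E}]=O(2^h\log h)$.

*Proof:* Let $\mathcal E$ be the event that (9) holds in every step. Lemma 3 with $x=2^{j+3}$ gives $\mathbb P(\mathcal E^c)\le\sum_j(2e^{-8})^{2^j}<0.01$.

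Since $G(u_0)<\epsilon\le\Delta_{\min}$, Lemma 1(b) gives $\mathrm{arm}(u_0)=i^\star$. For any $u\in S_0$, the position of $\mathrm{arm}(u)$ lies in $[u,u+\epsilon)$. Hence $\mathrm{arm}(u)\ne i^\star$ when $u\ne u_0$. Lemma 1(d) and $\epsilon\le1/H$ now give

$$HG(u)^2\ge\rho(u,u_0)\qquad(u\in S_0).$$

Consider a step in which $u_0\in S$ and (9) holds. If $\rho(\hat u,u_0)\ge2^{-k_j}$, then $\hat g(\hat u)\le\hat g(u_0)$ implies

$$\tfrac9{16}G(\hat u)^2\le A_1^2\epsilon\,\rho(\hat u,u_0)\le\tfrac12G(\hat u)^2.$$

This is impossible, because $G(\hat u)>0$. Thus $\rho(\hat u,u_0)<2^{-k_j}$. Inequality (9) also gives $\hat g(u_0)\le\hat g(\hat u)+A_1\sqrt\epsilon$, so $u_0$ is kept. By induction, $u_0$ reaches the last step, where $\rho(\hat u,u_0)<\epsilon$ forces $\hat u=u_0$.

Every kept point has $\hat g(u)\le\hat g(u_0)+A_1\sqrt\epsilon$, and hence $G(u)\le3A_1\sqrt\epsilon$ by (9). If (9) held in all steps before step $j\ge1$, Lemma 1(c) therefore gives

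$$k_j\,\nu[u',u'')\le k_{j-1}^2\,2^{1-k_{j-1}}+3A_1h\,2^{-h/2}=O(1).$$

By (10), $\mathbb E[\kappa\mathbf 1_{\mathcal E}]=O(\sum_jn_j)$. The last step has $2^j\le2\log_2h$, so $\sum_jn_j\le32\cdot2^h\log_2h$. ■

A simpler guess will supply the high-probability bound. For $N\ge4L$ and $L\ge1$, Coarse($N,L$) takes $h=\lfloor\log_2(N/L)\rfloor$. It minimizes one $(2,N)$-estimate over $S_0$ and returns $\mathrm{arm}(\hat u)$.

By (8), Coarse always uses $O(N)$ samples. If $N\ge4A_1^2L/\Delta_{\min}^2$, it returns $i^\star$ with probability at least $1-2e^{-L}$. Indeed, (9) then gives $G(\hat u)\le\frac43A_1\sqrt\epsilon<\Delta_{\min}$, and Lemma 1(b) applies.

#### 4) Verifying a guess

The procedure Verify($a,N,L$) uses $a$ as the reference arm. Here $N=2^s$, $L\ge1$ and $\epsilon=L/N$. It runs two tests, each on $N$ fresh rounds, and accepts $a$ if every other arm is *cleared* by at least one test.

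*Counting test.* For each power of two $m$ with $1\le m\le\min(N,L)$, put

$$\theta_m=\frac m{eN}e^{-L/m},$$

and set $\theta_{1/2}=0$. These thresholds increase with $m$. Clear the arms in $(\theta_{m/2},\theta_m]$ if $Z\in[0,\theta_{m/2}]$ in at least $m$ rounds.

*Shell test.* For each $w\in\{1/4,1/8,\dots\}$ with $w\ge\epsilon/128$, form a lower shell $[w,2w)$ and an upper shell $[1-2w,1-w)$. There are at most $2(s+6)$ shells, and they are disjoint. Each satisfies $\epsilon\le12\sqrt{w\epsilon}$ and $\sqrt{w\epsilon}\le12w$.

Give a shell $W=[b,b+w)$ the largest depth $h\ge0$ with $2^h\le\max(1,w/\epsilon)$. Then $h\le s$ and $u-u^-<2\epsilon$. For $u\in W$, let $\hat F(u)$ be the frequency of $[0,b)$ over all $N$ rounds plus $\hat\nu_W(u)$, formed with $n=N$. With $B=A+38$, clear an arm at $z_i\in W$ if

$$\hat F(z_i)>z_i+B\sqrt{w\epsilon}.\tag{11}$$

*Queries.* Both tests count visits to nested arcs, and many of the counts are needed only up to a quota. In each round, query the arcs still below quota, from largest to smallest, until the first negative answer. This computes every count truncated at its quota. The number of queries is at most $N$ plus the sum of the quotas.

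- In the counting test, the quotas are the numbers $m$, which sum to at most $2N$.
- For lower shells, give $[0,w)$ the quota $\lceil(2+12B)wN\rceil$. These sum to $O(N)$. If a quota is reached, (11) holds throughout that shell, and the shell needs no more data. Before then, $Z\in[w,2w)$ implies that $[0,w)$ gives the first negative answer. One extra query per round therefore detects this event.
- For upper shells, query $[1-2^{-j},1)$ for $j=1,2,\dots$ until the first negative answer. This gives the required frequencies and identifies the shell. Verify rejects if this part would exceed $6N$ queries in total.

Adding the refinement (8), Verify always uses $O(N)$ samples.

**Lemma 5:** Let $C_0=2(4B+48)^2$.

(a) If $a\ne i^\star$, Verify accepts with probability at most $4e^{-L}$.

(b) If $a=i^\star$ and $N\ge C_0(T^\star L+H)$, Verify rejects with probability at most $e^{-N/(16H)}+6(s+6)e^{-L}$.

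*Proof:* Call a shell *good* if the conclusion of Lemma 2 holds with $x=L$, and (3) holds for $[0,b)$ with $y=L$. Each shell is good with probability at least $1-3e^{-L}$.

Let $u$ lie in a good shell, and suppose that $u=z_\star$ or $a=i^\star$. Put $\gamma=|g(u)|$. In both cases, $G(u)\le\gamma$ and $-g(z_\star)\le\gamma$. For a lower shell, $\nu[0,b)\le\nu[0,u)\le2w+\gamma$. For an upper shell, $1-\nu[0,b)=2w-g(b)\le2w+\gamma$. So the frequency of $[0,b)$ has error at most

$$\sqrt{2(2w+\gamma)\epsilon}+\epsilon\le2\sqrt{w\epsilon}+\gamma/4+3\epsilon\le\gamma/4+38\sqrt{w\epsilon}.$$

Combining this with Lemma 2 gives

$$|\hat F(u)-\nu[0,u^-)|\le\gamma/2+B\sqrt{w\epsilon}.\tag{12}$$

(a) Acceptance requires clearing $i^\star$, and here $\nu[0,z_\star)=z_\star-\Delta_a$. If $z_\star\in(\theta_{m/2},\theta_m]$, then $\nu[0,\theta_{m/2}]\le\nu[0,z_\star)<\theta_m$. The counting test thus clears $i^\star$ with probability at most

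$$\binom Nm\theta_m^m\le(eN\theta_m/m)^m=e^{-L}.$$

If $z_\star$ lies in a good shell, (12) gives $\hat F(z_\star)\le z_\star-\Delta_a/2+B\sqrt{w\epsilon}$, so (11) fails. The shell test therefore clears $i^\star$ with probability at most $3e^{-L}$.

(b) The hypothesis gives $1/T^\star\ge C_0\epsilon$ and $N/H\ge C_0>512$. We check four things.

*Every arm other than $a$ is covered by a test.* Suppose first that $N<L$. Then (7) gives $\log(1/z_i)\ge1/T^\star\ge1+\epsilon$, so $z_i\le\theta_N$.

Suppose now that $N\ge L$. The largest $m$ exceeds $L/2$, so its threshold exceeds $\epsilon/(2e^3)>\epsilon/64$. Any $z_i\in(\epsilon/64,1/2)$ lies in a lower shell. If $z_i\ge1/2$, then (7) and $0<g(z_i)\le1-z_i$ give $1-z_i\ge1/(2T^\star)\ge\epsilon$. So $z_i$ lies in an upper shell.

*The counting test clears its arms.* Suppose $(\theta_{m/2},\theta_m]$ contains an arm, and let $\lambda=N\nu[0,\theta_{m/2}]$. Lemma 1(e) gives $\lambda\ge N/H$. We claim also that $\lambda\ge64m$. For $m=1$, this follows from $N/H\ge64$. If it failed for some $m\ge2$, then (7) at $u=\theta_{m/2}$, together with $m\le L$, would give

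$$\frac1{T^\star}\le\frac{64m}N\Big(\log(128e)+\frac{2L}m\Big)\le512\epsilon,$$

a contradiction. By the Chernoff bound, the count is below $m$ with probability at most $e^{-\lambda/8}\le e^{-4m}e^{-N/(16H)}$. The sum over $m$ is at most $\frac12e^{-N/(16H)}$.

*Good shells clear their arms.* Let $z_i$ lie in a good shell, and take $u=z_i^-$. By (7), $\gamma=g(u)>0$ and

$$\gamma^2\ge u(1-u)/T^\star\ge w/(2T^\star)\ge(4B+48)^2w\epsilon.$$

Since $z_i-u<24\sqrt{w\epsilon}$, inequality (12) yields

$$\hat F(z_i)=\hat F(u)\ge u+\gamma/2-B\sqrt{w\epsilon}>z_i+B\sqrt{w\epsilon}.$$

All shells are good except with probability at most $6(s+6)e^{-L}$.

*The query limit is rarely reached.* Let $V$ be the number of queries to the arcs $[1-2^{-j},1)$ in one round. Since $G(0)=0$, Lemma 1(c) gives $\mathbb P(V>j)\le2^{-j}$. Hence $\mathbb E[(4/3)^V]\le2$. By Markov's inequality, the limit $6N$ is exceeded with probability at most

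$$\big(2(3/4)^6\big)^N\le e^{-N}\le\tfrac12e^{-N/(16H)}.$$

Adding the three failure probabilities proves (b). ■

#### 5) The policy

Let $h_s=s-\lceil\log_2\log_2s\rceil$, so that $2^{h_s}\log_2h_s\le2^s$. Choose a universal constant $C_1$ such that the expectation in Lemma 4, for $h=h_s$, is at most $C_12^s/10$. Every call below uses fresh rounds.

**Algorithm 1: Best arm identification by guessing and verifying**

```
Input: costs c_1, ..., c_K and δ
Output: an estimate of the best arm
for s = 4, 5, ... do
    N = 2^s;  L = log(100 s²/δ);
    run Zoom(h_s), aborting before it exceeds C_1 N samples;
    if it returned an arm a and Verify(a, N, L) accepts then
        return a;
    if N ≥ 4L then
        a = Coarse(N, L);
        if Verify(a, N, L) accepts then
            return a;
end
```

**Theorem 3:** For every $\delta\in(0,1)$, Algorithm 1 is $\delta$-correct under sequential multi-arm feedback. On every instance,

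$$\mathbb E[\kappa^S]=O\big(T^\star\log(1/\delta)+H\log\log(16H)\big).\tag{13}$$

Moreover, with probability at least $1-\delta$, it returns $i^\star$ and

$$\kappa^S=O\Big(\frac{\log(1/\delta)+\log\log(16/\Delta_{\min}^2)}{\Delta_{\min}^2}\Big).\tag{14}$$

*Proof:* By Lemma 5(a), the probability of ever returning a wrong arm is at most $\sum_{s\ge4}8\delta/(100s^2)\le\delta/2$. Stage $s$ always uses $O(2^s)$ samples.

We need one elementary estimate. Let $\Lambda\ge0$, $V\ge1$, and let $C$ be a universal constant. The first $s\ge4$ with $2^s\ge C(\Lambda+V\log s)$ satisfies

$$2^s=O(\Lambda+V\log\log(16V)).\tag{15}$$

Indeed, if $2^s=yV$ with $y\ge1$, then $\log s\le2\log\log(16V)+\log y$. Also, $C\log y\le y/2$ once $y$ exceeds a constant. So the required inequality holds as soon as $2^s$ is a sufficiently large constant multiple of $\Lambda+V\log\log(16V)$.

Let $s_0$ be the first stage with $2^s\ge C_2(T^\star\log(1/\delta)+H\log s)$. This inequality persists for $s\ge s_0$. Recall that $T^\star\le2H$ and $2^{h_s}\ge2^s/(2\log_2s)$. For a large universal $C_2$, the size conditions of Lemmas 4 and 5(b) therefore hold at every such stage.

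By Lemma 4 and Markov's inequality, Zoom returns $i^\star$ within its budget with probability at least $0.89$. Verify then rejects with probability at most $e^{-4}+0.04$. Thus each stage $s\ge s_0$, given that it is reached, fails to stop with probability at most $1/4$. The algorithm stops almost surely, so it is $\delta$-correct, and

$$\mathbb E[\kappa^S]=O\Big(2^{s_0}+\sum_{j\ge1}2^{s_0+j}4^{-j}\Big)=O(2^{s_0}).$$

Now (15) gives (13).

For (14), let $s_1$ be the first stage with $N\ge C_3L/\Delta_{\min}^2$, where $C_3=\max\{4A_1^2,3C_0\}$. At this stage, Coarse returns $i^\star$ except with probability $2e^{-L}$. By (2), Lemma 5(b) applies and $N/(16H)\ge L$. The probability of continuing beyond stage $s_1$ is therefore at most $(6s_1+39)e^{-L}\le\delta/2$.

So with probability at least $1-\delta$, the algorithm returns $i^\star$ after $O(2^{s_1})$ samples. Applying (15) with $V=\Delta_{\min}^{-2}$ gives (14). ■

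For $\delta\le1/4$, Theorems 1 and 3 match up to a universal constant whenever $T^\star\log(1/\delta)\ge H\log\log(16H)$. This covers every instance once $\delta$ is small enough. For the remaining $\delta\le1/4$, they match within $O(\log\log(16H))$, and Theorem 2 shows that the second term of (13) cannot be reduced in general. Since Algorithm 1 can be simulated with full information, these conclusions hold in both models.

## IV. Comparison with alternate policies

Our comparison is analytical. The constants in Algorithm 1 are large, and we have not optimized them.

*Elimination with binary search [1]:* If all suboptimal arms have gap $\Delta$, then (1) has order $\Delta^{-2}\log K\log(K/\delta)$. Bound (14) holds with the same probability and has no dependence on $K$. The gain from (13) can be polynomial. On $P_M$ we have $\Delta_{\min}=2/H$, so (1) is at least $2H^2\log(1/\delta)$. On the same instance, (13) is $O(H\log(1/\delta)+H\log\log H)$.

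*Parallel sampling and bounded rounds:* The policies in [5] choose all arms of a round in advance. Single-arm policies such as that of [4], and the interval queries of [6], correspond to at most two samples per round. The next result applies to every policy of either kind.

**Theorem 4:** Let $\delta\le1/4$. On $P_M$, every $\delta$-correct policy that chooses the sampled arms at the start of each round satisfies

$$\mathbb E[\kappa^S]\ge\frac{MH}{41}\log\frac1{2.4\delta}.$$

For a $\delta$-correct sequential policy taking at most $\beta$ samples per round, the same bound holds after division by $2^\beta-1$.

*Proof:* The joint law of the rewards of a set of arms depends only on the means of those arms. The alternative $Q_k$ from Theorem 2 changes only $r_k$. So the observations in a round have relative entropy zero between $P_M$ and $Q_k$ unless arm $k$ is sampled. If it is sampled, their relative entropy is at most $41/H$, by (6).

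Let $N_k$ be the number of samples of arm $k$. The change-of-measure inequality [2, Lemma 1], with each subset of arms treated as one action, gives

$$\frac{41}H\,\mathbb E[N_k]\ge\log\frac1{2.4\delta}.$$

Summing over $k\le M$ proves the first claim.

For the second claim, fix the policy's internal randomness at the start of a round. The round is then a binary decision tree of depth at most $\beta$. It can be simulated by sampling, in advance, the at most $2^\beta-1$ arms in that tree. ■

On $P_M$ we have $M=\Theta(\log H)$. For $\delta\le\min(1/4,1/M)$ and fixed $\beta$, every policy covered by Theorem 4 therefore uses $\Omega(\log H)$ times as many samples in expectation as Algorithm 1.

## References

[1] R. Sri Prakash, N. Karamchandani, and S. Moharir, "Best arm identification in sample-path correlated bandits," in *National Conference on Communications*, IEEE, 2022.

[2] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *Journal of Machine Learning Research*, vol. 17, 2016.

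[3] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Conference on Learning Theory*, 2016.

[4] S. Gupta, G. Joshi, and O. Yağan, "Best-arm identification in correlated multi-armed bandits," *IEEE Journal on Selected Areas in Information Theory*, vol. 2, no. 2, 2021.

[5] E. M. Saad, G. Blanchard, and N. Verzelen, "Covariance-adaptive best arm identification," in *Advances in Neural Information Processing Systems*, 2023.

[6] Y. Dai, T. Lin, and A. Slivkins, "The power of two choices in dynamic pricing: As good as full feedback, instance-wise," arXiv:2611.10345, 2026.

[7] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, no. 3, 2008.

[8] C. J. Lebeda and J. Tětek, "Testing identity of distributions under Kolmogorov distance in polylogarithmic space," arXiv:2410.22123, 2024.

[9] Z. Karnin, "Verification based solution for structured MAB problems," in *Advances in Neural Information Processing Systems*, 2016.

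[10] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Annals of Mathematical Statistics*, vol. 35, no. 1, 1964.

[11] L. Chen and J. Li, "On the optimal sample complexity for best arm identification," arXiv:1511.03774, 2015.
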